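\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{thm-restate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Av}{\mathbf{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\CE}{\mathsf{CE}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Past}{\mathsf{Past}}
\newcommand{\poly}{\mathsf{poly}}

\title{High dimensional online calibration in polylogarithmic time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peng showed that online calibration over $d$ outcomes takes only $\poly(d)$ days at any fixed accuracy. This is still exponential when the outcome is a $b$-bit number, so that $d=2^b$. Forecasts of such outcomes are normally judged on a class of events, such as thresholds or boxes. Even for thresholds, the known bounds are polynomial in $d$.

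We show that $\poly(\log d)$ days suffice for every class of bounded VC dimension. For VC dimension $k$, our forecaster is $\eps$-calibrated against an adaptive adversary after $(\frac{\log d}{k}+\frac1\eps)^{O(k/\eps^2)}$ days. We also prove a matching lower bound: for small $\eps$, if $k\ge C\log(1/\eps)$ and $\log d\ge k/\eps^3$, the worst-case number of days is $(\frac{\log d}{k})^{\Theta(k/\eps^2)}$. Thus the exponent in adversarial calibration is the sample complexity of estimation from \emph{independent} data.

The method extends to every convex outcome set and every norm in $\R^D$. For many parallel forecasting tasks, we show that one martingale parameter of the set determines the logarithm of the optimal number of days, up to a factor $O(\log(D/\eps))$ and constant factors in $\eps$.
\end{abstract}

\section{Introduction}

On each of $T$ days, an online forecaster announces a distribution $p_t\in\Delta_d$ and then sees an outcome $X_t\in[d]$, which may be chosen by an adversary. The forecaster is \emph{calibrated} if, for each forecast $p$, the outcomes of the days on which $p$ was announced look like a sample from $p$. To make this precise, fix a class $\mF$ of events $F\subseteq[d]$, let $\|v\|_{\mF}=\max_{F\in\mF}|\sum_{x\in F}v(x)|$, and identify an outcome with its point mass. The calibration error is
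\begin{equation}\label{eq:ce}
\CE:=\sum_{p}\Big\|\sum_{t:\,p_t=p}(p-X_t)\Big\|_{\mF}.
\end{equation}
Days are grouped by the entire forecast, and each group is tested on its own worst event. The class of all events gives total variation distance, which is the usual $\ell_1$ calibration up to a factor of two. The class of thresholds $\{1,\dots,a\}$ gives the Kolmogorov distance between distribution functions. A forecaster is $\eps$-calibrated if $\E[\CE]\le\eps T$, and the \emph{calibration horizon} is the number of days from which on this can be guaranteed.

Foster and Vohra \cite{FV97,FV98} proved that the horizon is finite, with a bound exponential in $d$. Abernethy and Mannor \cite{AM11} asked for an efficient forecaster. Peng \cite{Pen25} obtained the first polynomial bound, $d^{\widetilde O(1/\eps^2)}$, and Fishelson and Mohri \cite{FM26} improved it to $d^{O(1/\eps)}$.

\paragraph{Calibration over large outcome spaces}
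A temperature, a price or a location is described by $b$ bits and takes $d=2^b$ values. Total variation is then too much to ask for, even with independent outcomes, and one uses thresholds, boxes or halfspaces. With independent outcomes, the cost of such a class is its VC dimension.

Against an adversary, no comparable saving was known. The general bounds are $|\mF|^{O(1/\eps)}$, by treating $\mF$ as a list of events \cite{FM26}, and $\exp(\widetilde O(\rho/\eps^2))$, where $\sqrt{\rho T}$ is the regret of an associated online linear optimization problem \cite{FGMS25}. For thresholds $\rho=\Theta(\log d)$, so both are exponential in $b$. There is a simple obstacle. Let $X_t=t$ and $T\le d/2$. Suppose a forecast first used on day $s$ is a mixture of past outcomes and the uniform distribution, as in \cite{Pen25}. It gives mass at most $1/2$ to the interval $[s,T]$, which contains the outcome of every day on which it is used. So such a forecaster needs $\Omega(d)$ days.

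This leaves two questions. Can calibration be polynomial in the \emph{description length} of an outcome? And which property of an outcome set and a norm determines the horizon?

\subsection{Our results}

The answer to the first question is yes, for every class of bounded VC dimension.

\begin{restatable}{theorem}{thmUpper}\label{thm:upper}
Let $\mF$ be a class of events on $[d]$ of VC dimension at most $k$, where $k\ge1$, and let $\eps\in(0,1/2]$. The calibration horizon of $\mF$ is at most
\[
\Big(\frac{\log d}{k}+\frac1\eps\Big)^{O(k/\eps^2)}.
\]
For thresholds, and for unions of at most $k$ intervals, this is achieved with $\poly(k,\log d,1/\eps)$ arithmetic operations per day.
\end{restatable}

So the distribution function of a $b$-bit number can be forecast with calibration error $\eps$ in $(b+1/\eps)^{O(1/\eps^2)}$ days, in place of $2^{O(b/\eps)}$. For boxes or halfspaces in $r$ dimensions with $b$-bit coordinates, the bound is $(b+1/\eps)^{O(r/\eps^2)}$.

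Both the base and the exponent are needed.

\begin{restatable}{theorem}{thmLower}\label{thm:lower}
There are absolute constants $c,C>0$ for which the following hold against an oblivious adversary.
\begin{enumerate}
\item[(i)] Let $1\le n\le(\log d)/8$. For the class of unions of at most $n$ intervals of $[d]$, every forecaster has $\E[\CE]\ge T/4$ whenever $T<(\frac{\log d}{4n})^n$.
\item[(ii)] Let $\eps\le c$, $k\ge C\log(1/\eps)$ and $\log d\ge k/\eps^2$. There is a class on $[d]$ of VC dimension at most $k$ for which no forecaster is $\eps$-calibrated at any $T<(\frac{2\eps^2\log d}{k})^{ck/\eps^2}$.
\end{enumerate}
\end{restatable}

In particular, for $\eps\le c$, $k\ge C\log(1/\eps)$ and $\log d\ge k/\eps^3$, the largest horizon among classes of VC dimension at most $k$ is
\[
\Big(\frac{\log d}{k}\Big)^{\Theta(k/\eps^2)}.
\]

We turn to the second question. Let outcomes and forecasts lie in a compact convex set $K\subset\R^D$ of diameter at most one in some norm. Given a $K$-valued martingale $M_0,\dots,M_n$, let $M_j'$ be a fresh sample of its $j$-th step, drawn from the state reached after $j-1$ steps. Define
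\[
\Dec_n:=\sup_M\ \E\Big\|\frac1n\sum_{j=1}^n(M_j'-M_{j-1})\Big\|,\qquad n(\eps):=\min\{n\ge1:\Dec_n\le\eps\}.
\]
A precise definition is in Section~\ref{sec:prelim}. In the problem with \emph{$m$ parallel tasks}, outcomes and forecasts lie in $K^m$, and the norm is the average of the $m$ norms.

\begin{restatable}{theorem}{thmNorm}\label{thm:norm}
For every $K$, every norm and every $\eps\in(0,1/2]$, the calibration horizon $T_m(\eps)$ for $m$ parallel tasks satisfies
\[
2^{\,n(8\eps)-1}\ \le\ T_m(\eps)\ \le\ (D/\eps)^{O(n(\eps/40))}.
\]
The upper bound holds for all $m\ge1$, and the lower bound holds for all $m\ge48\,n(8\eps)/\eps^2$.
\end{restatable}

The parameter $n(\eps)$ is at most the number of independent samples needed to estimate a mean to accuracy $\eps$. It is $O(\rho/\eps^2)$ if $K$ carries a $1$-strongly convex function of range $\rho$, and $O(1/\eps)$ for a Euclidean norm. Up to the logarithmic factor, it therefore accounts for the exponents in Theorem~\ref{thm:upper}, in \cite{Pen25,FGMS25}, and in the Euclidean bound of \cite{Tan27}. One new consequence is a horizon polynomial in $D$, at fixed accuracy, for all norms with a bounded Rademacher type-$p$ constant, for any fixed $p>1$.

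Theorem~\ref{thm:norm} has two limitations, and neither can simply be dropped. The lower bound fails for one task: for $K=[0,1]$ we have $n(\eps)=\Theta(1/\eps)$, while the horizon is $\poly(1/\eps)$. The upper bound must depend on the dimension, by Theorem~\ref{thm:lower}(i). We leave open a characterization for a single task, and the best dependence on $\eps$ for thresholds.

\subsection{Related work}

\paragraph{Online calibration}
Calibration as a criterion for sequential forecasts was studied by Dawid \cite{Daw82}, and Oakes \cite{Oak85} showed that it requires randomization. For binary outcomes, see \cite{QV21,DDF25,Noa26} for work on the optimal rate. In high dimension, Peng \cite{Pen25} and Fishelson, Golowich, Mohri and Schneider \cite{FGMS25} adapted the tree of time intervals from the swap regret algorithms of \cite{PR24,DDFG24}. We use this tree too. These papers also proved lower bounds, the second by a reduction from \cite{DFG24}. Fishelson and Mohri \cite{FM26} obtained $d^{O(1/\eps)}$ days for $d$ outcomes and for $d$ arbitrary events. Tang \cite{Tan27} showed that in sufficiently high dimension the optimal number of days is $d^{(1+o(1))/\eps}$ for $d$ arbitrary events and $\Theta(e^{\pi/\eps})$ for the Euclidean ball. In these cases their bounds are sharper than Theorem~\ref{thm:norm}.

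\paragraph{Calibration of real-valued outcomes}
Forecasts of distribution functions, often given as ensembles of sample values, are standard in statistics and meteorology \cite{GBR07}. Calibration conditional on the entire predicted distribution was studied for regression in \cite{SDKF19}.

\paragraph{Prediction of arbitrary sequences}
Drucker \cite{Dru13} and Qiao and Valiant \cite{QV19} showed that the average of an arbitrary bounded sequence over a window of random scale can be predicted from the past. Our forecaster instead predicts one average taken across many scales. It evaluates the unseen part of that average by random playout, an idea from online learning \cite{RSS12}. The near-independence behind it resembles correlation rounding \cite{BRS11}. The sequence $(M_j'-M_{j-1})_j$ is the classical decoupled tangent sequence of a martingale \cite{dlPG99}.

\subsection{Technique overview}

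\subsubsection{The forecasting algorithm and its analysis}
Arrange the days in an $H$-ary tree of intervals. A forecast is created at every leaf, and its use is scheduled in advance. At each of $L$ levels, it gets a $1/L$ share of its use in the interval that follows the current one. It is calibrated if it is close to the average of $L$ outcomes, one drawn from each of these intervals.

The forecaster holds a belief about each of the $L$ intervals and acts as if the $L$ outcomes were independent draws from these beliefs. If that were true, the error would be $O(\sqrt{k/L})$. To compare with reality, we replace the true outcomes by draws from the beliefs one at a time, starting with the latest. The cost of each replacement is a linear function of one outcome. This function is known before that outcome's interval begins, so the belief can be moved toward costly outcomes by exponential weights. The total cost of all replacements is then an average regret, of order $\sqrt{\ln d/(LH)}$. Thus $L$ pays for the VC dimension, $H$ pays for $\log d$, and the number of days is about $H^L$.

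\subsubsection{The intuition behind the algorithm}
This paragraph is not used in the proofs. Suppose the outcomes come from a known random process. The past of a day splits into intervals at $L$ scales, and the nearest interval at each scale has $H$ children. The outcome of the day carries at most $\log d$ bits, so it carries about $\log d/(LH)$ bits on a typical one of these children. Among the $L$ outcomes that matter to a forecast, those preceding a given one lie in just two such children. Hence the $L$ outcomes are close to independent given the past. In \cite{Pen25} the entropy $\log d$ is spent across levels, which puts it in the exponent. Here it is spent across siblings too, which puts it in the base.

\subsubsection{Lower bound}
As in \cite{Pen25,DFG24}, the adversary refreshes its randomness along a tree. At each node it runs a search that reveals one new letter per child. On any day, all future outcomes then lie in a union of $n$ intervals, one per level, and each interval is hidden among four candidates. No forecast can put much mass on this union. For part (ii), we replace these unions by a much smaller class, which retains an $\Omega(\eps)$ fraction of the error and has VC dimension $O(\eps^2n+\log n)$.

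\section{Preliminary}\label{sec:prelim}

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$, $\log$ for the base two logarithm, and $v(F)=\sum_{x\in F}v(x)$. The \emph{oscillation} of a real function is its maximum minus its minimum. The symbols $\sigma_1,\sigma_2,\dots$ denote independent uniform signs.

\paragraph{Calibrated forecasting}
For a convex outcome set $K$ and a seminorm, $\CE$ is defined by \eqref{eq:ce} with that seminorm. We always assume that $K$ has diameter at most one. This holds for $\Delta_d$ with $\|\cdot\|_{\mF}$.

\begin{definition}[Calibration horizon]
The calibration horizon at accuracy $\eps$ is the least $T_0\ge1$ such that, for every $T\ge T_0$, some forecaster has $\E[\CE]\le\eps T$ against every adaptive adversary.
\end{definition}

Splitting the days that share a forecast into smaller groups can only increase \eqref{eq:ce}. So an $\eps$-calibrated forecaster for $T$ days, restarted every $T$ days, is $2\eps$-calibrated for any number of days that is at least $T/\eps$.

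\paragraph{Adversary model}
An adaptive adversary chooses $X_t$ knowing everything that happened before day $t$, but not the forecaster's random choices on day $t$. An oblivious adversary draws the whole sequence in advance.

\paragraph{VC classes}
We use two standard facts; see \cite[Section 8.3]{Ver18}. Let $\mF$ have VC dimension at most $k\ge1$. First, $\mF$ induces at most $(q+1)^k$ subsets on any $q$ points (the Sauer--Shelah lemma). Second, for an absolute constant $C_0$ and all points $x_1,\dots,x_L$,
\begin{equation}\label{eq:rad}
\E_\sigma\Big\|\frac1L\sum_{\ell=1}^L\sigma_\ell x_\ell\Big\|_{\mF}\le C_0\sqrt{k/L}.
\end{equation}

\paragraph{Martingales}
A $K$-valued martingale of length $n$ is a finite rooted tree with all leaves at depth $n$, a distribution on the children of each inner node, and values $M(v)\in K$. The value of each inner node is the expected value of a random child. Let $v_0,\dots,v_n$ be the random walk from the root. Given the walk, let $v_j'$ be a random child of $v_{j-1}$, independently for $j\in[n]$. In the definition of $\Dec_n$ we take $M_j=M(v_j)$ and $M_j'=M(v_j')$. Splitting the sum in half, and conditioning on $v_n$ for the second half, gives
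\begin{equation}\label{eq:double}
\Dec_{2n}\le\Dec_n.
\end{equation}

\section{Calibrated forecasting in polylogarithmic rounds}\label{sec:upper}

\thmUpper*

\paragraph{Notation}
Fix integers $L,R\ge1$ and $H\ge2$, and let $T=RH^{L+1}$. Split the days into consecutive intervals $\Gamma_h$ of length $R$, indexed in lexicographic order by the \emph{leaves} $h\in[H]^{L+1}$. A \emph{node} is a prefix $v=h_{\le\ell}$. Its interval $\Gamma_v$ is the union of the intervals of the leaves below it, and $\bar X_v$ is the average outcome in $\Gamma_v$. The nodes $v^+$ and $v^-$ are obtained by adding or subtracting one in the last digit, cyclically in $[H]$.

\paragraph{Algorithm description}
The forecaster is Algorithm~\ref{algo:forecaster}. We describe its beliefs for a general finite alphabet $\Omega$ with $|\Omega|\ge2$ and symbols $\omega_1,\dots,\omega_T\in\Omega$, for reuse in Section~\ref{sec:norm}. In this section $\Omega=[d]$ and $\omega_t=X_t$.

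At the start of $\Gamma_h$, the forecaster selects a forecast $p_h$ and a loss $\Phi_h:\Omega^L\to\R$. For each $\ell\in[L]$, each node $w\in[H]^{\ell+1}$ has a \emph{belief} $\pi_w$, which is a distribution on $\Omega$, and a \emph{gain} $g_w:\Omega\to\R$. The belief is held during $\Gamma_w$ and concerns the interval of $(w_{\le\ell})^+$.

To define them, fix a run and consider the following auxiliary experiment, whose expectation we denote by $\Av$. Choose a uniform leaf $h$. Given $h$, draw independently for each $\ell\in[L]$
\[
Y_\ell=\text{the symbol of a uniform day in }\Gamma_{(h_{\le\ell})^+},\qquad Z_\ell\sim\pi_{h_{\le\ell+1}}.
\]
For $w\in[H]^{\ell+1}$ and $\eta=\sqrt{2\ln|\Omega|/(LH)}$, set
\begin{align}
g_w(x)&=L\cdot\Av\big[\Phi_h(Z_1,\dots,Z_{\ell-1},x,Y_{\ell+1},\dots,Y_L)\ \big|\ h_{\le\ell+1}=w\big],\label{eq:gain}\\
\pi_w(x)&\propto\exp\Big(\eta\sum_{u\in\Past(w)}g_u(x)\Big),\label{eq:belief}
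\end{align}
where
\[
\Past(w)=\{(w_{<i},w_i-1,b):\ i<\ell,\ w_i>1,\ b\in[H]\}\ \cup\ \{(w_{\le\ell},b):\ 1\le b\le w_{\ell+1}-2\}.
\]

These quantities are available when needed. The gain $g_u$ depends on the beliefs of ancestors of $u$, on the losses of leaves below $u$, and on symbols in $\Gamma_u\cup\Gamma_{u^+}$. It is therefore known once $\Gamma_u$ and $\Gamma_{u^+}$ have both ended. For $u\in\Past(w)$, both end before $\Gamma_w$ starts.

\begin{algorithm}[!htbp]
\caption{Calibrated forecaster}\label{algo:forecaster}
\begin{algorithmic}[1]
\For{each leaf $h\in[H]^{L+1}$ in lexicographic order}
\State Compute by \eqref{eq:belief} those beliefs $\pi_{h_{\le\ell+1}}$, $\ell\in[L]$, that are new
\State Draw $Z'_\ell\sim\pi_{h_{\le\ell+1}}$ independently, and set $p_h=\frac1L\sum_{\ell}Z'_\ell\in\Delta_d$\label{line:p}
\State Set $\Phi_h(x_1,\dots,x_L)=\|p_h-\frac1L\sum_\ell x_\ell\|_{\mF}$\label{line:phi}
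\For{each day $t\in\Gamma_h$}\label{line:begin}
\State Draw a uniform level $\ell\in[L]$
\State If $h_\ell=1$, set $J_t=\bot$ and announce any forecast
\State If $h_\ell>1$, draw a uniform leaf $J_t$ below $(h_{\le\ell})^-$ and announce $p_{J_t}$
\EndFor\label{line:end}
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Distributional calibration guarantee}
The main lemma says that, on average over the leaves, the true outcomes cause little more loss than independent draws from the beliefs. It holds for every run.

\begin{lemma}[Reduction to independent outcomes]\label{lem:independent}
Suppose that changing one argument of any $\Phi_h$ changes its value by at most $1/L$. Then, for every sequence of symbols,
\[
\Av[\Phi_h(Y_1,\dots,Y_L)]\le\Av[\Phi_h(Z_1,\dots,Z_L)]+\sqrt{\frac{2\ln|\Omega|}{LH}}+\frac1H.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:gain}, every gain has oscillation at most one.

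\medskip\noindent\textbf{Step 1.} Replace $Y_\ell$ by $Z_\ell$ in the order $\ell=1,\dots,L$. Given $h$, the variables $Y_\ell$ and $Z_\ell$ are independent of the other arguments, and their laws depend only on $w=h_{\le\ell+1}$. Hence
\begin{equation}\label{eq:hybrid}
\Av[\Phi_h(Y)-\Phi_h(Z)]=\frac1L\sum_{\ell=1}^L\ \Av_{w\in[H]^{\ell+1}}\ \Av_{t\in\Gamma_{(w_{\le\ell})^+}}\big[g_w(\omega_t)-\langle\pi_w,g_w\rangle\big],
\end{equation}
where both averages on the right are uniform.

\medskip\noindent\textbf{Step 2.} We regroup by days. Let $h(t)$ be the leaf containing day $t$, and put $w(t,\ell,b)=((h(t)_{\le\ell})^-,b)$. For each $\ell$, the pair $(w,t)$ in \eqref{eq:hybrid} can be sampled by drawing $t\in[T]$ and $b\in[H]$ uniformly and setting $w=w(t,\ell,b)$. So \eqref{eq:hybrid} equals
\begin{equation}\label{eq:byday}
\frac1T\sum_{t=1}^T\frac1{LH}\sum_{\ell=1}^L\sum_{b=1}^H\big[g_{w(t,\ell,b)}(\omega_t)-\langle\pi_{w(t,\ell,b)},g_{w(t,\ell,b)}\rangle\big].
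\end{equation}
A $1/H$ fraction of the terms have $h(t)_\ell=1$. Each is at most one, so they contribute at most $1/H$.

\medskip\noindent\textbf{Step 3.} Fix $t$. List the nodes $w(t,\ell,b)$ with $h(t)_\ell>1$ as $u_1,\dots,u_N$, in lexicographic order of $(\ell,b)$. Then $N\le LH$. By definition, $\Past(u_i)$ is $\{u_1,\dots,u_{i-1}\}$ if $b=1$, and $\{u_1,\dots,u_{i-2}\}$ otherwise. Along this list, the beliefs are thus exponential weights with a delay of at most one round. We use the following standard bound, proved below.

\begin{lemma}\label{lem:hedge}
Let $g_1,\dots,g_N:\Omega\to\R$ have oscillation at most one. For each $i$, let $\pi_i$ be proportional to $\exp(\eta\sum_{j\le i-1}g_j)$ or to $\exp(\eta\sum_{j\le i-2}g_j)$. Then for all $x\in\Omega$,
\[
\sum_{i=1}^N\big(g_i(x)-\langle\pi_i,g_i\rangle\big)\le\frac{\ln|\Omega|}{\eta}+\frac{\eta N}{2}.
\]
\end{lemma}

Take $x=\omega_t$. The remaining terms of day $t$ in \eqref{eq:byday} sum to at most $\sqrt{2LH\ln|\Omega|}$. Dividing by $LH$ finishes the proof.
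\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hedge}]
Let $W_i=\sum_x\exp(\eta\sum_{j\le i}g_j(x))$ and $\tilde\pi_i\propto\exp(\eta\sum_{j<i}g_j)$. Hoeffding's lemma gives $\ln(W_i/W_{i-1})\le\eta\langle\tilde\pi_i,g_i\rangle+\eta^2/8$. Since $W_0=|\Omega|$ and $\ln W_N\ge\eta\sum_ig_i(x)$, the sum with $\tilde\pi_i$ in place of $\pi_i$ is at most $\ln|\Omega|/\eta+\eta N/8$.

If $\pi_i\neq\tilde\pi_i$, let $\pi^\theta\propto\pi_i e^{\theta g_{i-1}}$, so that $\pi^0=\pi_i$ and $\pi^\eta=\tilde\pi_i$. The derivative of $\langle\pi^\theta,g_i\rangle$ is the covariance of $g_{i-1}$ and $g_i$ under $\pi^\theta$, which is at most $1/4$. So the delay adds at most $\eta N/4$.
\end{proof}

\paragraph{Expected calibration error}
We now pass to the forecasts that are actually announced. The next lemma applies to any outcome set $K$ and any rule for choosing $p_h\in K$ at the start of $\Gamma_h$. Define
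\[
\Err:=\Av_h\Big\|p_h-\frac1L\sum_{\ell=1}^L\bar X_{(h_{\le\ell})^+}\Big\|.
\]

\begin{lemma}\label{lem:sample}
Let $\mG$ be a finite set of linear functionals with $\frac12\|v\|\le\max_{f\in\mG}|f(v)|\le\|v\|$ for all $v$, and let $R\ge\ln(2|\mG|)$. Against every adaptive adversary, Lines~\ref{line:begin}--\ref{line:end} give
\[
\frac{\E[\CE]}{T}\le\E[\Err]+\frac2H+4\sqrt{\frac{\ln(2|\mG|)}{R}}.
\]
The bound holds even if days are grouped by the value of $J_t$, and each day with $J_t=\bot$ is charged one.
\end{lemma}

\begin{proof}
It suffices to prove the last statement. The expected number of days with $J_t=\bot$ is $T/H$. Let $q_t(h)=\Pr[J_t=h]$, which does not depend on the history. It equals $R/(L|\Gamma_{(h_{\le\ell})^+}|)$ if $t\in\Gamma_{(h_{\le\ell})^+}$ for some $\ell\in[L]$ with $h_\ell<H$, and it is zero otherwise. Therefore $\sum_tq_t(h)\le R$, and
\[
\sum_h\Big\|\sum_tq_t(h)(p_h-X_t)\Big\|=\sum_h\frac RL\Big\|\sum_{\ell\in[L]:\,h_\ell<H}\big(p_h-\bar X_{(h_{\le\ell})^+}\big)\Big\|\le T\Big(\Err+\frac1H\Big).
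\]

It remains to bound $N_h=\sum_t(\mathsf 1[J_t=h]-q_t(h))(p_h-X_t)$. Fix $f\in\mG$ and $|\lambda|\le1$, and let $\xi_t$ be the $t$-th term of $f(N_h)$. Given the past and $X_t$, it has mean zero, absolute value at most one and second moment at most $q_t(h)$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we get $\E e^{\lambda f(N_h)}\le e^{\lambda^2R}$. Summing over $f$ and both signs, with $\lambda=\sqrt{\ln(2|\mG|)/R}$, gives
\[
\E\|N_h\|\le2\E\max_{f\in\mG}|f(N_h)|\le2\Big(\frac{\ln(2|\mG|)}\lambda+\lambda R\Big)=4\sqrt{R\ln(2|\mG|)}.
\]
There are $T/R$ leaves, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
It suffices to reach error $O(\eps)$ and then rescale $\eps$. Take
\[
L=\lceil k/\eps^2\rceil,\qquad H=\Big\lceil\frac{\ln d}{k}+\frac1\eps\Big\rceil,\qquad R=\lceil\ln(2|\mF|)/\eps^2\rceil.
\]
Given the beliefs at the start of $\Gamma_h$, the variables $Z_\ell$ and $Z'_\ell$ are independent with the same law. So for each leaf $h$, by \eqref{eq:rad},
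\[
\E[\Phi_h(Z)]=\E\Big\|\frac1L\sum_\ell\sigma_\ell(Z'_\ell-Z_\ell)\Big\|_{\mF}\le2C_0\eps.
\]
By convexity $\Err\le\Av[\Phi_h(Y)]$. The losses satisfy the hypothesis of Lemma~\ref{lem:independent}, and $LH\ge\ln d/\eps^2$. Hence $\E[\Err]\le(2C_0+3)\eps$. Lemma~\ref{lem:sample} with $\mG=\mF$ gives $\E[\CE]\le(2C_0+9)\eps T$. Since $|\mF|\le(d+1)^k$, we have $T/\eps=RH^{L+1}/\eps=H^{O(L)}$. Restarting proves the bound on the horizon.

For the running time, count real arithmetic, exponentiation and sampling a uniform real as unit operations. Adding a constant to a gain changes nothing, so it is enough to estimate $g_w-g_w(1)$. When $g_w$ becomes known, estimate this function by averaging $S=O(\eps^{-2}\log(dT/\eps))$ fresh samples of \eqref{eq:gain}, and use the estimates in \eqref{eq:belief}. They have oscillation at most one. By Hoeffding's inequality and a union bound, with probability $1-\eps$ all of them are within $\eps$ at every $x$. Steps 1 and 2 of Lemma~\ref{lem:independent} hold for arbitrary beliefs. Applying Step 3 to the estimates adds $2\eps$ to the bound, so the error is still $O(\eps)$.

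For thresholds and unions of intervals, one sample of \eqref{eq:gain} depends on $x$ only through its order relative to $2L-1$ given points. It is a step function with at most $4L$ pieces, and each value is found by dynamic programming in $\poly(L)$ operations. Each belief is then a step function with $O(L^2HS)$ pieces, from which we can sample directly. Each day needs $O(L)$ new gains and beliefs. Finally, $L$, $H$ and $S$ are all $\poly(k,\log d,1/\eps)$.
\end{proof}

\section{Matching lower bound for calibrated forecasting}\label{sec:lower}

\thmLower*

\paragraph{Hard sequence}
Let $1\le n\le(\log d)/8$ and $H=\lceil\log d/(4n)\rceil$. Let $\Sigma$ be the set of nonempty strings over $[4]$ of length at most $H$. Then $|\Sigma|^n\le4^{(H+1)n}\le d$. Order $\Sigma$ as in a dictionary and $\Sigma^n$ lexicographically, and identify $\Sigma^n$ with an initial segment of $[d]$.

Index the days $0,1,\dots,H^n-1$ by $[H]^n$ in lexicographic order. The sequence is given by Algorithm~\ref{algo:hard}. The outcome $X_0$ is shown to the forecaster for free, and it is scored on days $1,\dots,T$ for some $T<H^n$.

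\begin{algorithm}[!htbp]
\caption{Hard sequence}\label{algo:hard}
\begin{algorithmic}[1]
\State For each $u\in[H]^j$ with $0\le j<n$, draw an independent uniform string $\tau_u\in[4]^{H+1}$
\For{each day $t=(t_1,\dots,t_n)$}
\State Output $X_t=(x_1,\dots,x_n)$, where $x_j$ consists of the first $t_j$ letters of $\tau_{t_{<j}}$
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Notation}
For $x\in\Sigma^n$, $j\in[n]$ and $a\in[4]$, let
\[
E_{j,a}(x)=\{y\in\Sigma^n:\ y_{<j}=x_{<j}\text{, and $y_j$ begins with $x_j$ followed by $a$}\}.
\]
Each such set is an interval, possibly empty. For fixed $x$, the $4n$ sets are disjoint: if $y\in E_{j,a}(x)$, then $j$ is the first coordinate where $y$ and $x$ differ, and $y_j$ determines $a$. For a day $s$, let $a_j(s)$ be letter number $s_j+1$ of $\tau_{s_{<j}}$, and put
\[
S_s=\bigcup_{j\in[n]}E_{j,a_j(s)}(X_s).
\]
For a forecast $p$, let $v_p=\sum_{t\in[T]:\,p_t=p}(X_t-p)$.

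\begin{lemma}\label{lem:hidden}
Every forecaster satisfies $\E\big[\sum_p\max_sv_p(S_s)\big]\ge T/4$.
\end{lemma}

\begin{proof}
First, $X_t\in S_s$ for all $t>s$. Indeed, let $j$ be the first digit where $t$ and $s$ differ. The first $j-1$ coordinates of $X_t$ and $X_s$ agree. Their $j$-th coordinates are prefixes of $\tau_{s_{<j}}$ of lengths $t_j>s_j$.

Second, given $X_0,\dots,X_s$ and the forecaster's randomness, each letter $a_j(s)$ is uniform, because it has not been shown. The forecast $p_{s+1}$ is then fixed, so disjointness gives $\E[p_{s+1}(S_s)]\le1/4$.

Suppose $p$ is used on $N$ days, and the $i$-th of them is $t$. By the first fact, $v_p(S_{t-1})\ge(N-i+1)-Np(S_{t-1})$. Averaging over $i\in[N]$ gives
\[
\max_sv_p(S_s)\ge\frac N2-\sum_{t:\,p_t=p}p_t(S_{t-1}).
\]
Sum over $p$ and use the second fact.
\end{proof}

For part (ii) we need a class of small VC dimension that detects an error on any $S_s$. Given a nonempty family $\mA$ of subsets of $[n]\times[4]$, define
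\[
\mF_{\mA}=\Big\{\bigcup_{(j,a)\in A}E_{j,a}(x):\ x\in\Sigma^n,\ A\in\mA\Big\}.
\]

\begin{lemma}\label{lem:family}
Let $n=rB$ for positive integers $r,B$. There is a family $\mA$ with $\log|\mA|=O(r+\log n)$ such that every $z\in\R^{[n]\times[4]}$ satisfies $\max_{A\in\mA}|z(A)|\ge\|z\|_1/(8\sqrt B)$.
\end{lemma}

\begin{proof}
Let $N=4n$ and fix $z$. Split $z$ into $r$ blocks $z_1,\dots,z_r$ of length $4B$. A sum of the entries of $z_i$ with uniform signs is symmetric, has second moment $\|z_i\|_2^2$, and has fourth moment at most $3\|z_i\|_2^4$. By the Paley--Zygmund inequality, with probability at least $3/32>1/11$ it is at least $\|z_i\|_2/2\ge\|z_i\|_1/(4\sqrt B)$. The blocks are independent. So the set
\[
G_z=\{\sigma\in\{\pm1\}^N:\ \langle\sigma,z\rangle\ge\|z\|_1/(4\sqrt B)\}
\]
has density at least $11^{-r}$.

Halfspaces in $\R^N$ have VC dimension $N+1$, so there are at most $2^{(N+1)^2}$ distinct sets $G_z$. A sample of $(N+1)^211^r$ uniform sign vectors misses a given one with probability at most $e^{-(N+1)^2}$. Hence some sample meets them all. For each vector in this sample, put its positive set and its negative set in $\mA$. If $\sigma\in G_z$, one of these two sets has $|z(A)|\ge\langle\sigma,z\rangle/2$.
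\end{proof}

\begin{lemma}\label{lem:vc}
The VC dimension of $\mF_{\mA}$ is $O(\log(2n|\mA|))$.
\end{lemma}

\begin{proof}
Let $Q\subseteq\Sigma^n$ be a shattered set of $q\ge1$ points. Each $x$ labels a point of $Q$ by the pair $(j,a)$ for which it lies in $E_{j,a}(x)$, or leaves it unlabeled. This labeling and $A$ determine the subset of $Q$ that is cut out. We count the labelings.

Suppose some point is labeled. Let $j$ be the largest level that occurs, and let $y\in Q$ have a label of that level. Then $x_{<j}=y_{<j}$, and $x_j$ is the prefix of $y_j$ of some length $i<|y_j|$. The triple $(y,j,i)$ determines $x_{\le j}$, and hence the labeling.

Fix $(y,j)$. The labels of level below $j$ do not depend on $i$. A label of level $j$ can go only to a point $y'$ with $y'_{<j}=y_{<j}$. For such a point, let $\lambda(y')$ be the length of the longest common prefix of $y'_j$ and $y_j$. If $i>\lambda(y')$, then $y'$ is unlabeled. If $i<\lambda(y')$, its label is $(j,a)$, where $a$ is letter $i+1$ of $y_j$. At most $q$ values of $i$ equal some $\lambda(y')$. The other values form at most $q+1$ ranges, and each range gives at most four labelings.

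So there are at most $1+qn(5q+4)\le10q^2n$ labelings. Thus $2^q\le10q^2n|\mA|$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Each $S_s$ is a union of at most $n$ intervals, so (i) follows from Lemma~\ref{lem:hidden}.

For (ii), let $B=\lfloor(64\eps)^{-2}\rfloor$, $r=\lfloor c_1k\rfloor$ and $n=rB$, where $c_1\le1$ is a small constant. For small $c$ and large $C$, both $B$ and $r$ are positive. Take $\mA$ from Lemma~\ref{lem:family}. By Lemma~\ref{lem:vc}, the VC dimension of $\mF_{\mA}$ is $O(r+\log(1/\eps))$. This is at most $k$ if $c_1$ is small and $C$ is large. Also $n\le k/(64\eps)^2\le(\log d)/8$, so the hard sequence is defined.

For any $v$ and $s$, apply Lemma~\ref{lem:family} to $z(j,a)=v(E_{j,a}(X_s))$. This gives $\|v\|_{\mF_{\mA}}\ge v(S_s)/(8\sqrt B)$. By Lemma~\ref{lem:hidden},
\[
\E[\CE]\ge\frac{T}{32\sqrt B}\ge2\eps T\qquad\text{for all }T<H^n.
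\]
Finally, $H\ge2\eps^2\log d/k\ge2$ and $n=\Omega(k/\eps^2)$.
\end{proof}

\section{Calibrated forecasting in an arbitrary norm}\label{sec:norm}

\thmNorm*

The upper bound uses Lemma~\ref{lem:independent} with interval averages in place of single outcomes. The following lemma relates these averages to $\Dec$.

\begin{lemma}\label{lem:square}
Let $H\ge4$ be even. For every sequence of outcomes in $K$,
\[
\Av_h\E_\sigma\Big\|\sum_{\ell=1}^L\sigma_\ell\big(\bar X_{(h_{\le\ell})^+}-\bar X_{(h_{\le\ell})^-}\big)\Big\|\le8L\cdot\Dec_L.
\]
\end{lemma}

\begin{proof}
At each level, fix one of the two perfect matchings of the cycle on $[H]$. Reveal the matched pair containing $h_1$, then $h_1$, then the pair containing $h_2$, and so on up to $h_L$. The average outcome over the days consistent with what has been revealed is a $K$-valued martingale of length $2L$.

Let $U_\ell=\bar X_u-\bar X_{h_{\le\ell}}$, where $u$ is the sibling matched to $h_{\le\ell}$. Given the walk, $M'_{2\ell}-M_{2\ell-1}$ is $U_\ell/2$ times an independent uniform sign, and the odd steps are independent with mean zero. Averaging out the odd steps and using \eqref{eq:double} gives
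\[
\Av_h\E_\sigma\Big\|\sum_\ell\sigma_\ell U_\ell\Big\|\le4L\cdot\Dec_L.
\]

Now choose the matchings independently and uniformly. Let $\zeta_\ell=1$ if $u=(h_{\le\ell})^+$, and $\zeta_\ell=-1$ otherwise. Replacing $\sigma_\ell$ by $\sigma_\ell\zeta_\ell$ does not change the left side. Given $h$, the mean of $\zeta_\ell U_\ell$ is $\frac12(\bar X_{(h_{\le\ell})^+}-\bar X_{(h_{\le\ell})^-})$. Jensen's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}, upper bound]
First let $m=1$. Put $\delta=\eps/40$ and $L=n(\delta)$. By the usual volume argument, $K$ has a $\delta$-net $\mathcal N\subseteq K$ of size at most $(3/\delta)^D$. Unless $K$ is a single point, we may take $|\mathcal N|\ge2$. Let $\tilde X_v$ be a point of $\mathcal N$ nearest to $\bar X_v$. Use the alphabet $\Omega=\mathcal N^L$, and give each day in $\Gamma_h$ the symbol $(\tilde X_{h_{\le1}},\dots,\tilde X_{h_{\le L}})$. Let $H$ be the least even integer that is at least $2D\ln(3/\delta)/\delta^2$. Both error terms in Lemma~\ref{lem:independent} are then at most $\delta$.

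We change Lines~\ref{line:p} and~\ref{line:phi}. The loss will read only the $\ell$-th component of its $\ell$-th argument, and we use $z_\ell$, $Y_\ell$ and $Z_\ell$ for these components. So $Y_\ell=\tilde X_{(h_{\le\ell})^+}$, which is known when its interval ends, and the gains are available as before. Let $c_{h,\ell}=\bar X_{(h_{\le\ell})^-}$ if $h_\ell>1$, and let it be a fixed point of $K$ otherwise. Set $p_h=\frac1L\sum_\ell\Av[Z_\ell\mid h]$ and
\[
\Phi_h(z_1,\dots,z_L)=\frac13\bigg(\Big\|p_h-\frac1L\sum_\ell z_\ell\Big\|-\frac2L\E_\sigma\Big\|\sum_\ell\sigma_\ell(z_\ell-c_{h,\ell})\Big\|\bigg).
\]
Both are known at the start of $\Gamma_h$, and changing one argument changes $\Phi_h$ by at most $1/L$.

Given $h$, let $Z'$ be an independent copy of $Z$. Then
\[
\Av\Big\|\sum_\ell Z_\ell-Lp_h\Big\|\le\Av\E_\sigma\Big\|\sum_\ell\sigma_\ell(Z_\ell-Z_\ell')\Big\|\le2\Av\E_\sigma\Big\|\sum_\ell\sigma_\ell(Z_\ell-c_{h,\ell})\Big\|.
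\]
So $\Av[\Phi_h(Z)]\le0$, and Lemma~\ref{lem:independent} gives $3\Av[\Phi_h(Y)]\le6\delta$. In this inequality, replacing each $\tilde X$ by $\bar X$ costs at most $3\delta$. Replacing $c_{h,\ell}$ by $\bar X_{(h_{\le\ell})^-}$ when $h_\ell=1$ costs at most $2/H\le2\delta$. By Lemma~\ref{lem:square},
\[
\Err\le16\,\Dec_L+11\delta\le27\delta.
\]

Let $\mG$ be a $\frac12$-net of the dual unit ball with $|\mG|\le5^D$, and let $R=\lceil\ln(2|\mG|)/\delta^2\rceil$. Lemma~\ref{lem:sample} gives error at most $33\delta$ per day, and restarting adds $\delta$. The horizon is at most $\lceil RH^{L+1}/\delta\rceil=(D/\eps)^{O(L)}$.

For $m$ tasks, run this forecaster in every task with the same choices $J_t$. When $J_t\neq\bot$, it determines the joint forecast. The last statement of Lemma~\ref{lem:sample}, averaged over the tasks, gives the same bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}, lower bound]
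Let $n=n(8\eps)-1$, which we may assume is positive. Since $\Dec_n>8\eps$, there is a martingale of length $n$ with $\E\|\sum_j(M_j'-M_{j-1})\|\ge8\eps n$. Add $n$ constant steps before it and $n$ after it, so that its own steps are numbered $n+1,\dots,2n$.

\medskip\noindent\textbf{Step 1: the adversary.} Identify days $0,\dots,2^n-1$ with the leaves of a binary tree of depth $n$, from left to right. The tasks are independent and identically distributed. In one task, draw a uniform shift $\kappa\in[2n]$, run the martingale for $\kappa$ steps, and assign the node reached to the root of the binary tree. Assign to every other vertex an independent random child of the node assigned to its parent. The outcome of a day is the value of the node at its leaf. As before, day $0$ is free and $T<2^n$.

\medskip\noindent\textbf{Step 2: the tests.} Fix a day $s$ and one task. The first $\kappa$ steps and the path to leaf $s$ form a walk in the martingale. Extend it with fresh randomness to a full walk $v=(v_0,\dots,v_{3n})$. If the path to $s$ goes left at level $\ell$, let $v'_{\kappa+\ell}$ be the node assigned to the right sibling. Draw all other $v'_j$ afresh. The pair $(v,v')$ has the law in Section~\ref{sec:prelim}, whatever the value of $\kappa$.

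Choose, as a function of $(v,v')$, a linear functional $f$ of dual norm at most one that attains the norm of $\sum_j(M_j'-M_{j-1})$. Let $\bar f_s=f-\E[f\mid v]$, which has dual norm at most two. Fix $x_0\in K$, and for $y\in K^m$ define
\[
F_s(y)=\frac1m\sum_{i=1}^m\bar f^{(i)}_s(y^{(i)}-x_0),
\]
where $i$ indexes the tasks. Each summand lies in $[-2,2]$.

\medskip\noindent\textbf{Step 3: the means.} Within a task, given $v$, the outcomes up to day $s$ are independent of $v'$. So given these outcomes in all tasks and the forecaster's randomness, the summands of $F_s(p_{s+1})$ are independent with mean zero.

Let $t>s$, let $\ell$ be the level where their paths separate, and put $j=\kappa+\ell$. Within a task, $\E[X_t\mid\kappa,v,v']=M'_j$. Given $\kappa$ and $v$, both $\bar f_s$ and $M'_j-M_{j-1}$ have mean zero. Hence
\[
\E[\bar f_s(X_t-x_0)\mid\kappa]=\E[\bar f_s(M'_j-M_{j-1})\mid\kappa]=\E[f(M'_j-M_{j-1})\mid\kappa].
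\]
The index $j$ takes each value in $\{n+1,\dots,2n\}$ with probability $1/(2n)$, and the constant steps contribute zero. So $\E[F_s(X_t)]\ge8\eps n/(2n)=4\eps$.

\medskip\noindent\textbf{Step 4: the error.} Let
\[
V_1=\max_{0\le s<t\le T}\big(\E[F_s(X_t)]-F_s(X_t)\big),\qquad V_2=\max_{0\le s<T}F_s(p_{s+1}).
\]
By Hoeffding's lemma, each is a maximum of at most $4^n$ centered subgaussian variables with variance proxy $4/m$. Thus $\E V_1$ and $\E V_2$ are at most $\sqrt{8n\ln4/m}\le\eps/2$.

Suppose a forecast $p$ is first used on day $s+1$ and is used $N$ times in all. Then
\[
2\Big\|\sum_{t:\,p_t=p}(X_t-p)\Big\|\ge\sum_{t:\,p_t=p}\big(F_s(X_t)-F_s(p)\big)\ge N(4\eps-V_1-V_2).
\]
Summing over $p$ gives $\E[\CE]\ge\frac32\eps T$ for every $T<2^n$. So $T_m(\eps)\ge2^n$.
\end{proof}

\end{document}
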